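# A UNIVERSAL DUAL METHOD FOR SEPARABLE CONVEX OPTIMIZATION VIA INSCRIBED ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many rounds of price exchange are needed to solve a separable convex program with linear equality constraints. The blocks solve their subproblems exactly, and a Euclidean bound $\Lambda$ on an optimal multiplier is available. We attach to each problem an index, defined by the volume of an ellipsoid, and give a deterministic method that reaches primal and dual accuracy $\epsilon$ in at most a constant times that many rounds. The method is given only $\Lambda$ and $\epsilon$. For every constraint matrix, on strongly convex objectives with unrestricted block size, it is within an absolute constant factor of the best deterministic price method designed for that matrix. When curvature is measured in an arbitrary norm, it is within a logarithmic factor of the best such method, and it matches every polynomial rate without a logarithmic loss. In particular, its rate depends on the whole spectrum of the constraint matrix, although the dual function need not be quadratic or twice differentiable. The bounds count rounds; in each iteration the coordinator solves a determinant maximization problem.

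**Key words:** *convex optimization, dual decomposition, universal method, inscribed ellipsoid, iteration complexity, parallel computation.*

**Mathematics Subject Classification:** *90C25, 90C60, 90C06, 68Q25.*

## 1 Introduction

Large systems often consist of units that interact only through shared resources. Their optimal operation leads to the separable convex problem

$$
\min_x\ g(x):=\sum_{i=1}^N g_i(x_i)\qquad\text{s.t.}\quad Ax:=\sum_{i=1}^N A_ix_i=b,\quad x_i\in X_i,\ i=1,\dots,N, \tag{1.1}
$$

where $X_i\subset\mathbb R^{n_i}$, $A_i\in\mathbb R^{m\times n_i}$ and $n=\sum_i n_i$. In dual decomposition a coordinator announces a price vector. The blocks minimize their parts of the Lagrangian in parallel, and report their total cost and total resource use. We call this exchange a *round*.

Necoara and Suykens [13] used Nesterov's smoothing [16] to solve (1.1) in $O(1/\epsilon)$ rounds. Li, Wu, Wu, Long, Wang, Lee and Jung [9] used double smoothing [4] to obtain a simpler method. It takes $O(\epsilon^{-1}\ln\epsilon^{-1})$ rounds, and $O(\epsilon^{-1/2}\ln\epsilon^{-1})$ rounds if each $g_i$ is $\sigma_i$-strongly convex; see also [2]. Its step size and its bounds depend on the coupling through the single number $\sum_i\|A_i\|^2/\sigma_i$. This leaves two questions. How many rounds does a *given* coupling require? Can a coordinator attain that number while the matrices and the curvature remain private to the blocks?

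Partial answers are known. For quadratic functions, conjugate gradients adapt to the whole spectrum [1]. Related gains for nonquadratic functions are obtained in [6, 10] under a Lipschitz condition on the Hessian. The universal methods of [8, 17] adapt to the degree of smoothness in a prescribed norm, and [22] works with a given finite family of norms. For nonsmooth problems, [18] combines the subgradient and ellipsoid methods. Recently, [11, 12] obtained the rate $\tilde O(1/T^3)$ for Euclidean-smooth functions on an $\ell_1$ ball, and [12] treats other known pairs of $\ell_p$ norms. For bilinear games, [7] reaches $\tilde O(\epsilon^{-2/3})$ matrix-vector products by learning the matrix during the run.

In this paper we answer both questions for multipliers in a Euclidean ball, which is the setting of [9]. We define an index $T_*(\epsilon)$ for each problem and give one method that always stops within $O(T_*(\epsilon))$ rounds (Theorem 4.3). For strongly convex blocks, let $q_1\ge\dots\ge q_m$ be the eigenvalues of $\sum_iA_iA_i^\top/\sigma_i$. Then the number of rounds is at most a constant times

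$$
\min\Big\{T\in\mathbb N:\ \sum_{j=1}^m\ln_+\frac{4q_j\Lambda^2}{\epsilon T^2}\le T\Big\}. \tag{1.2}
$$

This bound contains the accelerated rate $\Lambda\sqrt{q_1/\epsilon}$ and the cutting-plane rate $m\ln(1/\epsilon)$. It also gives $(\Lambda^2\sum_jq_j/\epsilon)^{1/3}$, and shows that each outlying eigenvalue costs only a logarithm.

For every matrix, (1.2) is optimal up to an absolute constant, even among methods that know the matrix. For arbitrary norms and degrees of curvature, the method is optimal up to a logarithm, and the logarithm disappears for polynomial rates (Theorem 4.9). These lower bounds concern deterministic methods that must produce an accurate price, and they place no restriction on block size. The same conclusions hold for black-box minimization of a convex function that is Hölder smooth in an unknown norm (Corollary 4.10).

The method builds on several earlier ideas. Its center is a regularized form of the inscribed ellipsoid of [21]; programs of a similar shape occur in confidence-weighted learning [3]. Its query point is that of accelerated level methods [8]. The alternative between a descent step and a deep cut appears in [12], and the use of failed steps to learn a matrix appears in [7]. The new element is a potential that pays a constant for every descent step and every cut. It makes line searches and accuracy phases unnecessary, and so avoids their logarithmic factors.

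Section 2 defines the index, and Section 3 describes the method. Section 4 proves the upper and lower bounds. Section 5 treats network utility maximization, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb N=\{1,2,\dots\}$, $\ln_+t=\ln\max\{1,t\}$ and $X=\prod_iX_i$. Constants in $O(\cdot)$ are absolute. The Lagrangian is $\mathcal L(x,\lambda)=g(x)+\lambda^\top(Ax-b)$.

**Assumption 2.1.** Each $X_i$ is convex and each $g_i:X_i\to\mathbb R$ is convex. For every $\lambda\in\mathbb R^m$, the function $\mathcal L(\cdot,\lambda)$ attains its minimum on $X$.

**Assumption 2.2.** The Lagrangian has a saddle point $(x^*,\lambda^*)$, and a number $\Lambda>0$ with $\|\lambda^*\|\le\Lambda$ is known.

Let $\phi(\lambda)=-\min_{x\in X}\mathcal L(x,\lambda)$, $g^*=g(x^*)$ and $\phi^*=\phi(\lambda^*)=-g^*$. A round at $\lambda$ produces some minimizer $x(\lambda)$, called the *response*. The coordinator learns $\phi(\lambda)$ and the subgradient $s(\lambda)=b-Ax(\lambda)$. Hence it knows the affine function

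$$
\ell_\lambda(z)=\phi(\lambda)+\langle s(\lambda),z-\lambda\rangle=-\mathcal L(x(\lambda),z)\le\phi(z).
$$

**Definition 2.3.** A pair $(\hat x,\hat\lambda)\in X\times\mathbb R^m$ is *$\epsilon$-optimal* if
$$g(\hat x)+2\Lambda\|A\hat x-b\|+\phi(\hat\lambda)\le\epsilon .$$

Since $g(\hat x)\ge g^*-\Lambda\|A\hat x-b\|$ and $\phi(\hat\lambda)\ge-g^*$, such a pair satisfies

$$
|g(\hat x)-g^*|\le\epsilon,\qquad\|A\hat x-b\|\le\epsilon/\Lambda,\qquad\phi(\hat\lambda)-\phi^*\le\epsilon .
$$

In particular, it meets the accuracy requirements of [9].

For $x,x'\in X$ and $\tau>0$, put

$$
\delta(x,x')=g(x)+g(x')-2g\Big(\frac{x+x'}2\Big),\qquad G_\tau=\{A(x-x'):\ x,x'\in X,\ \delta(x,x')\le\tau\}.
$$

Thus $G_\tau$ consists of the changes in resource use along which the objective is nearly affine. For $G\subset\mathbb R^m$, let

$$
V(G)=\min\{\ln\det H:\ H\succeq I,\ \ v^\top H^{-1}v\le1\ \text{ for all }v\in G\},
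$$

with $V(G)=\infty$ if $G$ is unbounded. This measures the smallest centered ellipsoid containing both $G$ and the unit ball. If $G$ is a centered ellipsoid with semi-axes $t_j$, monotonicity of eigenvalues gives

$$
V(G)=\sum_j\ln_+t_j^2. \tag{2.1}
$$

**Definition 2.4.** The *index* of problem (1.1) is
$$
T_*=T_*(\epsilon)=\min\Big\{T\in\mathbb N:\ V\Big(\frac{\Lambda}{\epsilon\sqrt T}\,G_{\epsilon/T}\Big)\le T\Big\}.
$$

The left side of this inequality is nonincreasing in $T$. The index is finite whenever $X$ is bounded, and we assume throughout that it is finite.

**Lemma 2.5.** (i) *There is $H\succeq I$ with $\ln\det H\le T_*$ such that, for all $x,x'\in X$ and $v=A(x-x')$,*
$$
v^\top H^{-1}v\le\frac{2\epsilon^2T_*}{\Lambda^2}\Big(1+\frac{T_*\,\delta(x,x')}{\epsilon}\Big). \tag{2.2}
$$
(ii) *For any two prices, $\delta(x(\lambda),x(\lambda'))\le\frac12\langle s(\lambda')-s(\lambda),\lambda'-\lambda\rangle$.*

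*Proof.* (i) Let $H$ attain the minimum defining $V$ in Definition 2.4 at $T=T_*$, and let $\tau=\epsilon/T_*$. Let $k$ be the least positive integer with $k^2\tau\ge\delta(x,x')$. Divide $[x,x']$ into $2k$ equal parts, and let $\delta_1,\dots,\delta_{2k-1}$ be the second differences of $g$ on this grid. Then
$$\sum_j\min\{j,2k-j\}\,\delta_j=\delta(x,x'),$$
and the weights sum to $k^2$. Hence some $\delta_j\le\tau$, so $v/k\in G_\tau$. This gives $v^\top H^{-1}v\le k^2\epsilon^2T_*/\Lambda^2$. Finally, $k^2\le2+2\delta(x,x')/\tau$.

(ii) Let $\bar x$ be the midpoint of the two responses. Add the inequalities $\mathcal L(x(\lambda),\lambda)\le\mathcal L(\bar x,\lambda)$ and $\mathcal L(x(\lambda'),\lambda')\le\mathcal L(\bar x,\lambda')$. □

## 3 Inscribed Ellipsoids and the Dual Method

Let $\lambda^0=0,\lambda^1,\dots$ be the prices announced so far. The coordinator maintains

$$
U=\min_j\phi(\lambda^j),\qquad L^\circ=\min_{\|z\|\le2\Lambda}\max_j\ell_{\lambda^j}(z),
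$$

together with a price $\hat\lambda$ attaining $U$. The following stopping test is a standard accuracy certificate [14].

**Lemma 3.1.** *If $U-L^\circ\le\epsilon$, the coordinator can compute convex weights $\pi_j$ such that $\hat x=\sum_j\pi_jx(\lambda^j)$ and $\hat\lambda$ form an $\epsilon$-optimal pair.*

*Proof.* By the minimax theorem there are convex weights with
$$
L^\circ=\min_{\|z\|\le2\Lambda}\sum_j\pi_j\ell_{\lambda^j}(z)=-\sum_j\pi_jg(x(\lambda^j))-2\Lambda\|A\hat x-b\|\le-g(\hat x)-2\Lambda\|A\hat x-b\|.
$$
Since $U=\phi(\hat\lambda)$, the claim follows. □

Fix a budget $T\in\mathbb N$, and put $M=2\Lambda\|s(0)\|$. At all times $\phi(0)-M\le L^\circ\le\phi(0)$. If $M\le\epsilon$ the test succeeds at once, so suppose that $M>\epsilon$. A point $w\in\mathbb R^{m+1}$ represents a price and a level:

$$
z(w)=\frac{\Lambda}{\sqrt T}(w_1,\dots,w_m),\qquad L(w)=\phi(0)+Mw_{m+1}.
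$$

The method stores a finite list $\mathcal C$ of cuts $(a,c)\in\mathbb R^{m+1}\times\mathbb R$. We call $(w,P)$ *admissible* if $P\succ0$ and

$$
\langle a,w\rangle+\sqrt{a^\top Pa}\le c\qquad\text{for all }(a,c)\in\mathcal C .
$$

This says that the ellipsoid with center $w$ and shape matrix $P$ lies in all the stored half-spaces. Define

$$
\Psi_U(w,P)=\|w\|^2+\operatorname{tr}P-\ln\det P-(m+1)+\beta(U-L(w)),\qquad\beta(t)=\frac{T\epsilon}{t}+\ln\frac Mt, \tag{3.1}
$$

where $\beta(t)=\infty$ for $t\le0$.

**Lemma 3.2.** *Let $U\le\phi(0)$, and suppose that $\Psi_U$ is finite at some admissible pair. Then it attains its minimum $\Psi^*$ over admissible pairs at some $(w,P)$. Put $\Delta=U-L(w)$. For every admissible $(w',P')$ the following hold.*

(i) *$\Psi^*\ge T\epsilon/\Delta>0$.*

(ii) *If $\langle a,w'\rangle+\sqrt{a^\top P'a}\le\langle a,w\rangle$ for some $a\ne0$, then $\Psi_U(w',P')\ge\Psi^*+1/9$.*

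(iii) *If $U'\le U-\dfrac{\Delta^2}{2(\Delta+T\epsilon)}$, then $\Psi_{U'}(w',P')\ge\Psi^*+1/9$.*

*Proof.* Wherever $\Psi_U$ is finite, $0<U-L(w)\le M|w_{m+1}|$. So the logarithm in $\beta$ is at least $-\ln|w_{m+1}|$. The function $t^2-\ln t$ is positive and tends to infinity with $t$. The function $\operatorname{tr}P-\ln\det P-(m+1)$ is nonnegative and has compact sublevel sets. This proves attainment and (i).

For the other parts we may assume that $t=U-L(w')>0$. Write $P=CC^\top$ and $P'=CD^2C^\top$, where $D=\operatorname{diag}(d_i)\succ0$. Put $h=(w'-w)/2$, $\bar w=w+h$ and

$$
\bar P=C\operatorname{diag}(\bar d_i)C^\top+\tfrac12hh^\top,\qquad\bar d_i=\tfrac34d_i+\tfrac18(1+d_i^2)=d_i+\tfrac18(1-d_i)^2 .
$$

We first check that $(\bar w,\bar P)$ is admissible. For $(a,c)\in\mathcal C$, let $\rho=c-\langle a,w\rangle$ and $\rho'=c-\langle a,w'\rangle$. Then $\rho\ge\|C^\top a\|$ and $\rho'\ge\|DC^\top a\|$, so $\rho\rho'\ge a^\top CDC^\top a$. Therefore

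$$
\Big(\frac{\rho+\rho'}2\Big)^2=\frac34\rho\rho'+\frac{\rho^2+\rho'^2}8+\frac12\langle a,h\rangle^2\ge a^\top\bar Pa,
$$

as required.

Next we compare objective values. Since $\bar d_i\le(1+d_i^2)/2$,

$$
\operatorname{tr}\bar P\le\tfrac12(\operatorname{tr}P+\operatorname{tr}P')+\tfrac12\|h\|^2,\qquad\|\bar w\|^2=\tfrac12(\|w\|^2+\|w'\|^2)-\|h\|^2 .
$$

With $\xi=C^{-1}h$, we also have $\ln\det\bar P=\frac12(\ln\det P+\ln\det P')+\Gamma$, where

$$
\Gamma=\sum_i\ln\frac{\bar d_i}{d_i}+\ln\Big(1+\sum_i\frac{\xi_i^2}{2\bar d_i}\Big).
$$

Every term of $\Gamma$ is nonnegative. Now use $\Psi^*\le\Psi_U(\bar w,\bar P)$ and the convexity of $1/t$. We obtain

$$
\Psi_U(w',P')-\Psi^*\ge2\Gamma+\ln\frac{(\Delta+t)^2}{4\Delta t}\ge0. \tag{3.2}
$$

(ii) The hypothesis gives
$$\|DC^\top a\|\le-2\langle a,h\rangle\le2\|DC^\top a\|\,\|D^{-1}\xi\|,$$
so $\sum_i\xi_i^2/d_i^2\ge1/4$. If some $d_i\le1/2$, then $\bar d_i/d_i\ge17/16$. Otherwise $\bar d_i\le\frac{17}8d_i^2$ for all $i$, and hence $\sum_i\xi_i^2/(2\bar d_i)\ge1/17$. In both cases $2\Gamma\ge2\ln(18/17)>1/9$.

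(iii) Note that $\Psi_{U'}\ge\Psi_U$. If $t\ge2\Delta$, the logarithm in (3.2) is at least $\ln(9/8)>1/9$. If $t\le2\Delta$, convexity of $\beta$ gives
$$
\Psi_{U'}(w',P')-\Psi_U(w',P')\ge(U-U')|\beta'(t)|\ge(U-U')\frac{T\epsilon+\Delta}{4\Delta^2}\ge\frac18 ,
$$
and (3.2) completes the proof. □

We can now state the method. The quantities $U$, $\hat\lambda$ and $L^\circ$ are updated after every round.

**Algorithm 1.** Dual method with budget $T$

**Initialization:** Announce $\lambda^0=0$. Set $\mathcal C=\varnothing$ and $B=\gamma I$, where $\gamma=\epsilon T^2/(8\Lambda^2)$.

**Iteration:** Repeat the following at most $55T$ times.

*Step 1.* If $U-L^\circ\le\epsilon$, stop with success.

*Step 2.* Minimize $\Psi_U$ over admissible pairs, obtaining $(w,P)$. Put
$$\Delta=U-L(w),\qquad\alpha=\frac{\Delta}{\Delta+T\epsilon},\qquad y=(1-\alpha)\hat\lambda+\alpha z(w).$$
Announce $y$. Put $s=s(y)$ and $\mu=\ell_y(z(w))-L(w)$.

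*Step 3.* Execute the first applicable case.

- (a) If $\mu\le\Delta/2$, do nothing more (*descent*).
- (b) If $s^\top B^{-1}s\le2\alpha\mu$, add $(a,\langle a,w\rangle)$ to $\mathcal C$, where $a=\mu^{-1}(\Lambda s/\sqrt T,\,-M)$ (*cut*).
- (c) Otherwise announce $y+h$, where $h=-2\alpha\mu B^{-1}s/(s^\top B^{-1}s)$. If $\phi(y+h)\le\phi(y)-\alpha\mu$, do nothing more (*descent*). If not, put $v=s(y+h)-s$ and $\theta=\langle v,h\rangle$, and replace $B$ by $B+vv^\top/\theta$ (*metric update*).

The metric update is the positive term of the BFGS formula. Lemma 4.1 below shows that $\theta>0$.

To see that Step 2 is well defined, let $w^\circ$ represent the level $L^\circ$ and a minimizer in the definition of $L^\circ$. Every stored cut satisfies

$$
c-\langle a,w^\circ\rangle=1-\frac{\ell_y(z(w^\circ))-L^\circ}{\mu}\ge1, \tag{3.3}
$$

where $y$ and $\mu$ belong to the iteration that created the cut. Also $U-L^\circ>\epsilon$ whenever Step 2 is reached. Thus $(w^\circ,P)$ is admissible and has finite value for all small $P\succ0$.

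## 4 Convergence Analysis

The upper bound uses only the following consequence of Assumption 2.2:

$$
\text{some }\bar x\in X\text{ with }A\bar x=b\text{ satisfies }\ g(\bar x)\le g(x)+\Lambda\|Ax-b\|+\epsilon\ \text{ for all }x\in X. \tag{4.1}
$$

This weaker form will allow us to treat smoothed problems as well.

### 4.1 Convergence of Algorithm 1

**Lemma 4.1.** *A descent iteration decreases $U$ by at least $\alpha\Delta/2$. A metric update has $\theta>\alpha\Delta/2$ and multiplies $\det B$ by at least $3/2$.*

*Proof.* Let $U$ and $\hat\lambda$ have their values at the start of the iteration. Since $\ell_y$ is an affine minorant of $\phi$,
$$
\phi(y)=(1-\alpha)\ell_y(\hat\lambda)+\alpha\ell_y(z(w))\le U-\alpha\Delta+\alpha\mu .
$$
This proves the first claim, both in case (a) and in case (c).

In a metric update, $\langle s,h\rangle=-2\alpha\mu$. Convexity gives
$$\theta\ge\phi(y+h)-\phi(y)+2\alpha\mu>\alpha\mu>\alpha\Delta/2.$$
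Moreover, $h^\top Bh=4\alpha^2\mu^2/(s^\top B^{-1}s)<2\alpha\mu<2\theta$. By the Cauchy–Schwarz inequality, the determinant is multiplied by
$$1+v^\top B^{-1}v/\theta\ge1+\theta/(h^\top Bh)\ge3/2. \qquad\square$$

**Proposition 4.2.** *Suppose that Assumption 2.1 and (4.1) hold. If $T\ge7000\,T_*$, then Algorithm 1 stops with success.*

*Proof.* Let $H$ be the matrix of Lemma 2.5.

*The initial gap.* Put $\rho=\Lambda\|s(0)\|/\epsilon$. We have $s(0)=A(\bar x-x(0))$. Since $x(0)$ minimizes $g$ on $X$, (4.1) gives
$$\delta(\bar x,x(0))\le g(\bar x)-g(x(0))\le\epsilon(\rho+1).$$
The largest eigenvalue of $H$ is at most $e^{T_*}$. So (2.2) yields $\rho^2\le2T_*e^{T_*}(1+T_*(\rho+1))$. If $\rho\ge1$, this implies $\rho\le6T_*^2e^{T_*}\le e^{3T_*}$. In all cases,
$$
\ln(M/\epsilon)\le\ln2+3T_*. \tag{4.2}
$$

We now prove by induction that every execution of Step 2 satisfies
$$
\Psi^*\le6T\qquad\text{and}\qquad\Delta\ge\epsilon/6. \tag{4.3}
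$$
Assume that (4.3) holds for all earlier executions.

*The metric.* Each earlier metric update has
$$\theta>\frac{\Delta^2}{2(\Delta+T\epsilon)}\ge\frac{\epsilon}{84T}.$$
Both parts of Lemma 2.5 then give
$$
\frac{v^\top H^{-1}v}{\gamma\theta}\le\frac{16T_*}{T^2}\Big(\frac\epsilon\theta+\frac{T_*}2\Big)\le\frac{1352\,T_*}{T}\le\frac15 .
$$
Suppose that there have been $j$ updates. Since $B/\gamma\preceq H+\sum vv^\top/(\gamma\theta)$ and $\ln\det(I+Y)\le\operatorname{tr}Y$ for $Y\succeq0$, we have
$$
j\ln\tfrac32\le\ln\det(B/\gamma)\le T_*+j/5 .
$$
As $\ln\frac32>\frac25$, it follows that
$$
j\le5T_*,\qquad\ln\det(B/\gamma)\le2T_*. \tag{4.4}
$$

*A comparison ellipsoid.* With the current $B$, define the block diagonal matrix
$$P^\circ=\operatorname{diag}\Big(\gamma B^{-1},\ \frac{\epsilon^2}{288M^2}\Big)\preceq I .$$
Consider a stored cut, with its own $s,\alpha,\mu,\Delta$. The matrix $B$ only increases, so $s^\top B^{-1}s\le2\alpha\mu$ still holds. Also $\mu>\Delta/2\ge\epsilon/12$ and $\alpha/\Delta\le1/(T\epsilon)$. Hence
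$$
a^\top P^\circ a\le\frac{\Lambda^2\gamma}{T}\cdot\frac{2\alpha}{\mu}+\frac{\epsilon^2}{288\mu^2}\le\frac{\epsilon T}8\cdot\frac4{T\epsilon}+\frac12=1 .
$$
By (3.3), the pair $(w^\circ,P^\circ)$ is admissible. We have $\|w^\circ\|^2\le4T+1$ and $U-L^\circ>\epsilon$. Using (4.2) and (4.4), we get
$$
\Psi^*\le(4T+1)+2T_*+\ln\frac{288M^2}{\epsilon^2}+T+\ln\frac M\epsilon\le5T+20T_*\le6T .
$$
Lemma 3.2(i) now gives $\Delta\ge\epsilon/6$, which completes the induction.

*Counting iterations.* Adding cuts or decreasing $U$ cannot decrease $\Psi^*$. By Lemmas 3.2 and 4.1, each cut and each descent raises the next value of $\Psi^*$ by at least $1/9$. These values lie in $(0,6T]$. Together with (4.4), this shows that Step 2 is executed at most $54T+5T_*+1<55T$ times. So the test in Step 1 succeeds within the allotted iterations. □

### 4.2 Universal dual algorithm

Success is certified, so the unknown index can be handled by doubling.

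**Algorithm 2.** Universal dual algorithm

**Input:** $\Lambda$ and $\epsilon$.

*Step 1.* Run Algorithm 1 afresh with $T=1,2,4,\dots$ until it succeeds. At each announced price $\lambda$, the blocks compute in *parallel* and store
$$x_i(\lambda)\in\arg\min_{x_i\in X_i}\{g_i(x_i)+\lambda^\top A_ix_i\}.$$

*Step 2.* Broadcast the weights of Lemma 3.1. Each block forms $\hat x_i=\sum_j\pi_jx_i(\lambda^j)$.

**Theorem 4.3.** *Suppose that Assumption 2.1 holds, together with Assumption 2.2 or merely (4.1). Then Algorithm 2 returns an $\epsilon$-optimal pair after $O(T_*(\epsilon))$ rounds.*

*Proof.* A run with budget $T$ uses at most $110T+1$ rounds. By Proposition 4.2, the last budget is less than $14000\,T_*$. Sum the geometric series and apply Lemma 3.1. □

**Remark 4.4.** (1) With $P=S^2$ and $S\succ0$, Step 2 of Algorithm 1 is a convex program with second-order cone constraints. Let $\Pi$ be the orthogonal projector onto the span of the stored normals and the last coordinate axis. Replacing $(w,P)$ by $(\Pi w,\Pi P\Pi+I-\Pi)$ preserves admissibility. By Fischer's determinant inequality it does not increase (3.1). The program therefore has $O(T^2)$ variables, whatever $m$, $n$ and $N$ are.

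(2) The constants are large and have not been optimized. An iteration costs the coordinator more than in [9]. The primal output is an average of responses, whereas [9] returns the last response.

### 4.3 Iteration complexity under strong convexity and smoothing

Given $\sigma_i>0$, let $q_1\ge\dots\ge q_m$ be the eigenvalues of $Q=\sum_iA_iA_i^\top/\sigma_i$, and let $q_{m+1}=0$.

**Corollary 4.5.** *Let Assumptions 2.1 and 2.2 hold, and let each $g_i$ be $\sigma_i$-strongly convex. Put $\kappa_j=4q_j\Lambda^2/\epsilon$. Then $T_*$ is at most (1.2). In particular:*

(i) *$T_*\le1+k\ln_+\kappa_1+\sqrt{\kappa_{k+1}}$ for every $k=0,\dots,m$;*

(ii) *$T_*\le1+(\sum_j\kappa_j)^{1/3}$;*

(iii) *if $\kappa_j\le Kj^{-a}$ for all $j$, where $a>0$, then $T_*\le1+(a^aK)^{1/(2+a)}$.*

*Proof.* We have $\delta(x,x')\ge\frac14\sum_i\sigma_i\|x_i-x_i'\|^2$. So $G_\tau$ lies in an ellipsoid with semi-axes $2\sqrt{\tau q_j}$, and (2.1) gives (1.2). For (i), only the first $k$ terms of the sum can be nonzero when $T^2\ge\kappa_{k+1}$. For (ii), use $\ln_+t\le t$. For (iii), use
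$$\sum_j\ln_+(Yj^{-a})\le\int_0^\infty\ln_+(Yt^{-a})\,dt=aY^{1/a}$$
with $Y=K/T^2$. □

For general convex objectives we may first smooth as in [9]. Let $p_i\ge0$ be continuous, $\sigma_i$-strongly convex prox-functions, and suppose that $D=\sum_i\max_{X_i}p_i>0$.

**Corollary 4.6.** *Let Assumptions 2.1 and 2.2 hold, with each $X_i$ compact and each $g_i$ lower semicontinuous. Apply Algorithm 2 to the objectives $g_i+(\epsilon/D)p_i$. It returns a $2\epsilon$-optimal pair for (1.1). Its number of rounds is at most a constant times each of the bounds (i)–(iii) of Corollary 4.5, now with $\kappa_j=4q_jD\Lambda^2/\epsilon^2$.*

*Proof.* The new objective $\tilde g$ satisfies $g\le\tilde g\le g+\epsilon$ on $X$. Hence (4.1) holds for $\tilde g$ with $\bar x=x^*$. The new blocks are $(\epsilon\sigma_i/D)$-strongly convex, so the preceding proof bounds the new index. The new dual function satisfies $\phi\le\tilde\phi+\epsilon$, which gives the stated accuracy. □

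The bound of [9] for this case has order $(\Lambda\sqrt E/\epsilon)\ln(1/\epsilon)$, where $E=D\sum_i\|A_i\|^2/\sigma_i\ge Dq_1$. Part (i) with $k=0$ gives this bound without the logarithm. For scalar blocks $E=D\operatorname{tr}Q$, and part (ii) gives $O(1+(\Lambda\sqrt E/\epsilon)^{2/3})$.

### 4.4 Optimality

A *curvature profile* is a family $\mathcal Z=(Z_\tau)_{\tau>0}$ of nonempty, symmetric, compact, convex subsets of $\mathbb R^n$ such that

$$
Z_\tau\subset Z_{\tau'}\subset\sqrt{\tau'/\tau}\,Z_\tau\qquad\text{for }\tau\le\tau'. \tag{4.5}
$$

Fix $A$, $\mathcal Z$ and $\Lambda$. Consider the class of all problems (1.1) with matrix $A$, compact $X$ and lower semicontinuous $g$ that satisfy Assumptions 2.1 and 2.2 and

$$
\delta(x,x')\le\tau\ \Longrightarrow\ x-x'\in Z_\tau. \tag{4.6}
$$

Any number of blocks is allowed, including one. If $Z$ is the unit ball of a norm, the profile $Z_\tau=2\sqrt{\tau/\sigma}\,Z$ describes $\sigma$-strong convexity in that norm. The profile $\tau^{1/p}Z$, with $p\ge2$, describes uniform convexity. A constant profile only bounds the size of $X$.

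Let $\mathcal N(\epsilon)$ be the least number of rounds in which a deterministic method can guarantee $\phi(\hat\lambda)-\phi^*\le\epsilon$ on this class. The method may know $A,b,\mathcal Z,\Lambda,\epsilon$, and may see the full responses and their costs. Let $T_{\mathcal Z}(\epsilon)$ be the index of Definition 2.4 with $AZ_\tau$ in place of $G_\tau$. Every problem in the class has $T_*\le T_{\mathcal Z}$.

The next lemma follows the resisting oracles of [15] and the local smoothing of [5]. We smooth with the entropy of a convolution, which avoids the logarithmic loss in [5].

**Lemma 4.7.** *Let $r\in\mathbb N$, let $v_1,\dots,v_k\in AZ_{\epsilon/r}$, and let $r_1,\dots,r_k\in\mathbb N$ have sum at least $r$. Suppose that every $y\in\mathbb R^k$ with $|y_i|\le30\epsilon\,9^{r_i}$ for all $i$ equals $(\langle v_i,\lambda\rangle)_i$ for some $\|\lambda\|\le\Lambda$. Then $\mathcal N(\epsilon)\ge r$.*

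*Proof.* Put $\eta=\epsilon/r$ and $b=0$. Consider a method that uses $r-1$ rounds, at prices $\lambda^1,\dots,\lambda^{r-1}$. Treat its output as a further price $\lambda^r$.

*A regularizer.* For a probability vector $p$ on $\{1,\dots,r+1\}$, define
$$
\tilde p_j=\frac13\sum_t2^{-|j-t|}p_t\quad(j\in\mathbb Z),\qquad R(p)=\sum_{j\in\mathbb Z}\tilde p_j\ln\tilde p_j .
$$
Then $\tilde p$ is a probability distribution, and $p_j=5\tilde p_j-2\tilde p_{j-1}-2\tilde p_{j+1}$. So $\|p-p'\|_1\le9\|\tilde p-\tilde p'\|_1$, and Pinsker's inequality gives
$$
R(p)+R(p')-2R\Big(\frac{p+p'}2\Big)\ge\frac14\|\tilde p-\tilde p'\|_1^2\ge\frac{\|p-p'\|_1^2}{18^2}. \tag{4.7}
$$
The function $R$ takes the same value at all vertices of the simplex. Its partial derivatives are $\partial_tR=1+\frac13\sum_j2^{-|j|}\ln\tilde p_{t+j}$. Since $\frac12\le\tilde p_{j+1}/\tilde p_j\le2$, we have $|\partial_sR-\partial_tR|\le|s-t|\ln2$. By the optimality conditions, the unique maximizer $p$ of $\sum_tp_tF_t-\eta R(p)$ therefore satisfies
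$$
F_s\le F_t-|s-t|\eta\ \text{ for some }t\ne s\quad\Longrightarrow\quad p_s=0. \tag{4.8}
$$

*The adversary.* Let $y_i(\lambda)=\langle v_i,\lambda\rangle/18$. Each index $i$ has a state $(\rho,c,\omega)$, initially $(1,0,10\epsilon\,9^{r_i-1})$, and an envelope
$$e_i(\lambda)=\rho\,(|y_i(\lambda)-c|+\omega/2).$$
The index is active until it has been used $r_i$ times. At $\lambda^t$, use an active index with the largest value $e_i(\lambda^t)$. Choose $\zeta\in\{\pm1\}$ with $\zeta(y_i(\lambda^t)-c)\ge0$, and set
$$f_t(\lambda)=\rho\,\big(\zeta(y_i(\lambda)-c)+\omega/2\big),\qquad F_t=f_t-t\eta .$$
Then replace the state of $i$ by $(\rho/3,\,c-\zeta\omega,\,\omega/3)$.

Write $F_t(\lambda)=F_t(0)-\langle A\xi_t,\lambda\rangle$ with $\xi_t\in Z_\eta/18$. Let $p$ maximize $\sum_sp_sF_s(\lambda^t)-\eta R(p)$ among probability vectors supported on $\{1,\dots,t\}$. The adversary reports the response $\sum_sp_s\xi_s$ and the cost $\eta R(p)-\sum_sp_sF_s(0)$.

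An active index has $\rho\omega/2\ge5\epsilon$. Its updated envelope is at most $\frac\rho3|y_i-c|+\frac7{18}\rho\omega$, so envelopes decrease pointwise. Consequently
$$
f_t(\lambda^t)\ge5\epsilon,\qquad f_s(\lambda^t)\le f_t(\lambda^t)\quad\text{for }t<s\le r. \tag{4.9}
$$
The final value $c_i$ of each center satisfies $18|c_i|\le30\epsilon\,9^{r_i}$. Thus some $\lambda^*$ with $\|\lambda^*\|\le\Lambda$ has $y_i(\lambda^*)=c_i$ for all $i$. After a move of length $\omega$, all later moves of the same center total at most $\omega/2$. Hence
$$
f_t(\lambda^*)\le0\quad\text{for all }t\le r. \tag{4.10}
$$

*The instance.* Put $F_{r+1}\equiv(r+1)\eta\le2\epsilon$ and $\xi_{r+1}=0$. Take one block, with
$$
X=\operatorname{conv}\{\xi_1,\dots,\xi_{r+1}\},\qquad g(x)=\min\Big\{\eta R(p)-\sum_tp_tF_t(0):\ \sum_tp_t\xi_t=x\Big\},
$$
where $p$ ranges over the simplex. Then $g$ is convex and lower semicontinuous, and
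$$\phi(\lambda)=\max_p\Big\{\sum_tp_tF_t(\lambda)-\eta R(p)\Big\}.$$
By (4.9), $F_s(\lambda^t)\le F_t(\lambda^t)-(s-t)\eta$ for $t<s\le r+1$. So (4.8) shows that the maximizer at $\lambda^t$ is supported on $\{1,\dots,t\}$. All the adversary's answers are therefore correct for this instance.

By (4.10) and (4.8), the maximizer at $\lambda^*$ is the last vertex. Its response $x=0$ is feasible, so $(0,\lambda^*)$ is a saddle point.

Suppose that $\delta(x,x')\le\tau$, and let $p,p'$ attain $g(x),g(x')$. By (4.7), $\|p-p'\|_1\le\min\{2,18\sqrt{\tau/\eta}\}$. Hence $x-x'\in\min\{1,\sqrt{\tau/\eta}\}Z_\eta\subset Z_\tau$, by (4.5). So the instance belongs to the class.

Finally, evaluating at the $r$-th vertex gives
$$\phi(\lambda^r)-\phi^*\ge F_r(\lambda^r)-F_{r+1}\ge2\epsilon .$$
The method fails on this instance. □

For a compact set $G$, let $W_k$ be the largest $k$-dimensional volume of a parallelepiped spanned by $k$ vectors of $G$, with $W_0=1$. Put $u_k(G)=W_k/W_{k-1}$ if $W_k>0$, and $u_k(G)=0$ otherwise.

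**Lemma 4.8.** *If $r\in\mathbb N$, $\mathcal N(\epsilon)<r$ and $G\subset AZ_{\epsilon/r}$ is compact, then*
$$\Lambda u_k(G)\le800\,\epsilon\sqrt r\;81^{r/k}\qquad\text{for all }k\ge1 .$$

*Proof.* We use an argument familiar from Banach space theory [20]. Assume $u_k>0$, and take $k$ vectors attaining $W_k$. Each lies at distance at least $u_k$ from the span of the others. Keep $l=\min\{k,2r\}$ of them. Their dual basis vectors $v_i^*$ have norm at most $1/u_k$. By Markov's inequality, at least three quarters of the sign vectors $\zeta$ satisfy $\|\sum_i\zeta_iv_i^*\|\le2\sqrt l/u_k$.

The Sauer–Shelah lemma [19] states that a set of more than $\sum_{i<d}\binom li$ sign vectors realizes all patterns on some $d$ coordinates. It applies here with $d=\lceil l/2\rceil$. By convexity, the ball $\|\lambda\|\le\Lambda$ realizes, on these $d$ vectors, all inner products of absolute value at most $\Lambda u_k/(2\sqrt l)$.

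Since $\mathcal N(\epsilon)<r$, Lemma 4.7 with $r_i=\lceil2r/l\rceil$ forces
$$\frac{\Lambda u_k}{2\sqrt l}<30\epsilon\,9^{\lceil2r/l\rceil}\le270\,\epsilon\,81^{r/k}.$$
The claim follows from $l\le2r$. □

**Theorem 4.9.** *Fix any matrix $A$, curvature profile $\mathcal Z$ and $\Lambda>0$. On the corresponding class, Algorithm 2 uses $O(T_{\mathcal Z}(\epsilon))$ rounds. With $r=\mathcal N(\epsilon)+1$, the following hold.*

(i) *If the sets $AZ_\tau$ are ellipsoids, possibly degenerate, then $T_{\mathcal Z}(\epsilon)=O(r)$.*

(ii) *In general, $T_{\mathcal Z}(\epsilon)=O(r\ln 2r)$.*

(iii) *Suppose that $\mathcal N(\epsilon')\le(K/\epsilon')^a$ for all $0<\epsilon'\le K$, where $a>0$. Then $T_{\mathcal Z}(\epsilon)=O\big((1+1/a)(K/\epsilon)^a\big)$ for $0<\epsilon\le K$.*

*Proof.* The first assertion follows from Theorem 4.3. For the rest we may assume that $T=T_{\mathcal Z}(\epsilon)-1\ge1$. Put $G=AZ_{\epsilon/T}$ and $\hat G=\Lambda G/(\epsilon\sqrt T)$. Then $V(\hat G)>T$.

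(i) Let $t_1,\dots,t_J$ be the semi-axes of $\hat G$ that exceed $1$. By (2.1), $\sum_j\ln t_j^2>T$. Suppose that $r'=\lfloor T/270^2\rfloor\ge1$. Put $k=\min\{J,r'\}$ and $r_j=\lceil\log_9t_j\rceil$. Whether $k=J$ or $k=r'$, we have $\sum_{j\le k}r_j\ge r'$.

Let $v_1,\dots,v_k\in G\subset AZ_{\epsilon/r'}$ be the corresponding orthogonal semi-axis vectors. If $|y_j|\le30\epsilon\,9^{r_j}\le270\,\epsilon t_j$, then $\lambda=\sum_jy_jv_j/\|v_j\|^2$ satisfies $\|\lambda\|^2\le270^2k\Lambda^2/T\le\Lambda^2$. Lemma 4.7 gives $\mathcal N(\epsilon)\ge r'$. This is trivial if $r'=0$. Hence $T<270^2r$.

For (ii) and (iii), start with $H=I$. While some $v\in\hat G$ has $v^\top H^{-1}v>1$, add $vv^\top$ to $H$, doing so at most $T$ times. Each addition at least doubles $\det H$. If the process ends early, then $\ln\det H\ge V(\hat G)>T$. In either case $\det H\ge2^T$. Expanding $\det H$ in Gram determinants, with $u_j=u_j(G)$, gives

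$$
2^T\le\sum_{k=0}^T\binom Tk\prod_{j=1}^k\frac{\Lambda^2u_j^2}{\epsilon^2T}. \tag{4.11}
$$

(ii) We may assume $r\le T$. By Lemma 4.8, the $j$-th factor in (4.11) is at most $(800^2r/T)\,81^{2r/j}$. Thus
$$2^T\le81^{2r(1+\ln T)}\exp(800^2r),$$
which implies $T=O(r\ln2r)$.

(iii) Put $r'=\lceil(K/\epsilon)^a\rceil$. We may assume $2r'\le T$. For $j\le r'$, the accuracy $\epsilon_j=\epsilon(r'/j)^{1/a}$ is at least $\max\{\epsilon,Kj^{-1/a}\}$. So $\mathcal N(\epsilon_j)<2j$ and $G\subset AZ_{\epsilon_j/(2j)}$.

Apply Lemma 4.8 to $u_j$, with parameters $(\epsilon_j,2j)$ if $j\le r'$ and $(\epsilon,2r')$ if $j>r'$. The $j$-th factor in (4.11) is then at most
$$O(r'/T)\max\{1,r'/j\}^{2/a}.$$
Since $\prod_{j\le r'}(r'/j)\le e^{r'}$, we obtain $2^T\le\exp(2r'/a+O(r'))$. □

For Euclidean $\sigma$-strong convexity, $T_{\mathcal Z}$ equals (1.2) with $Q=AA^\top/\sigma$. Thus Theorems 4.3 and 4.9(i) determine $\mathcal N(\epsilon)+1$ up to absolute constants, for every matrix and every accuracy.

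**Corollary 4.10.** *Let $|\cdot|$ be any norm on $\mathbb R^m$, with dual norm $|\cdot|_*$. Let $\nu\in[0,1]$ and $L>0$. Consider the convex functions $f:\mathbb R^m\to\mathbb R$ that have a minimizer of Euclidean norm at most $\Lambda$ and satisfy*
$$|s-s'|_*\le L|\lambda-\lambda'|^\nu\qquad\text{for all }s\in\partial f(\lambda),\ s'\in\partial f(\lambda'),$$
*with $0^0=1$. Suppose that some deterministic first-order method minimizes all of them to accuracy $\epsilon$ with at most $r\in\mathbb N$ oracle calls. Then Algorithm 2, given only $\Lambda$ and $\epsilon$, does so with $O(r\ln2r)$ calls. If the norm comes from an inner product, $O(r)$ calls suffice.*

*Proof.* Take one block with $A=-I$, $b=0$, $g=f^*$ and $X=\operatorname{dom}f^*$. Then $\phi=f$, and the responses are the subgradients of $f$. Let $Z_\tau$ be the $|\cdot|_*$-ball of radius $(L\tau^\nu)^{1/(1+\nu)}$. This is a curvature profile.

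We have $f(\lambda+h)+f(\lambda-h)-2f(\lambda)\le2L|h|^{1+\nu}$. Apply Fenchel's inequality at $(x,\lambda+h)$ and at $(x',\lambda-h)$, add, and maximize over $\lambda$. This gives
$$\delta(x,x')\ge\langle x-x',h\rangle-2L|h|^{1+\nu}\qquad\text{for all }h.$$
Taking $|h|=(\tau/L)^{1/(1+\nu)}$ shows that $G_\tau\subset3Z_\tau$. By Definition 2.4, $T_*\le9T_{\mathcal Z}$.

Conversely, consider any problem in the class given by $-I$, $\mathcal Z$ and $\Lambda$. Let $v$ be the difference of two subgradients of its dual function, at prices that differ by $h$. Lemma 2.5(ii) and (4.6) give $|v|_*^{1+\nu}\le L(|v|_*|h|)^\nu$. So its dual function is one of the functions considered, and $\mathcal N(\epsilon)\le r$. Now apply Theorems 4.3 and 4.9. □

## 5 Application to Network Utility Maximization

The model studied in [9] has $m$ links with capacity vector $C$, a routing matrix $A\in\{0,1\}^{m\times n}$, and $n$ sources with private utilities:

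$$
\text{(NUM)}\qquad\min_{x\in[0,1]^n}\ -\sum_{i=1}^nU_i(x_i)\qquad\text{s.t.}\quad Ax=C .
$$

Let $\operatorname{nnz}(A)$ be the total length of all routes. Let $s_1\ge s_2\ge\cdots$ be the singular values of $A$, extended by zeros, and put $\kappa=4\operatorname{nnz}(A)\Lambda^2/(\sigma\epsilon)$.

If all utilities are $\sigma$-strongly concave, the bound of [9] has order $\sqrt\kappa\ln(1/\epsilon)$. If even one utility is piecewise linear, only its bound of order $\epsilon^{-1}\ln(1/\epsilon)$ applies. For Algorithm 2, each such source costs an additive logarithm.

**Proposition 5.1.** *Suppose that (NUM) satisfies Assumption 2.2 and that all utilities are continuous and concave. Suppose that all but $k$ of them are $\sigma$-strongly concave. Without knowing $A$, $k$ or $\sigma$, Algorithm 2 finds an $\epsilon$-optimal pair in*

$$
O\Big(1+k\ln_+\frac{k^2m\Lambda^2}{\epsilon^2}+\min\Big\{\kappa^{1/3},\ \min_{j\ge0}\Big(j\ln_+\kappa+\frac{\Lambda s_{j+1}}{\sqrt{\sigma\epsilon}}\Big)\Big\}\Big)
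$$

*rounds.*

*Proof.* By separability, $\delta$ is a sum of nonnegative terms, one for each source. So $G_\tau\subset G^1_\tau+G^2_\tau$, where the two sets come from the $k$ exceptional sources and from the others. Let $T_1,T_2$ be their indices, and put $T=\max\{T_1,T_2\}$.

Take matrices $H_1,H_2$ that witness the inequality of Definition 2.4 at $T$. The matrix $H=H_1+H_2-I$ dominates both, and $\det H\le\det H_1\det H_2\le e^{2T}$. Every point of $\Lambda G_{\epsilon/(4T)}/(\epsilon\sqrt{4T})$ is the midpoint of two points in the ellipsoid of $H$. Hence $T_*\le4T$.

The set $G^1_\tau$ lies in a ball of dimension at most $k$ and radius $k\sqrt m$. So $T_1\le1+k\ln_+(k^2m\Lambda^2/\epsilon^2)$. The proof of Corollary 4.5 bounds $T_2$, because $q_j\le s_j^2/\sigma$ and $\sum_js_j^2=\operatorname{nnz}(A)$. Apply Theorem 4.3. □

## 6 Conclusions

We have given one dual method whose number of rounds is bounded by a volume index of the problem at hand. Among deterministic methods, and with block size unrestricted, knowledge of the constraint matrix and of the curvature profile saves at most a constant factor for ellipsoidal profiles. For general profiles it saves at most a logarithmic factor.

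We do not know whether that logarithm is necessary. Lower bounds for randomized methods or for a prescribed partition into small blocks are not treated here, nor are inequality constraints. It would also be useful to attain the same bounds with a cheaper coordinator step.
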